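# Regret Testing: A Short Proof by Counting Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *regret tester* keeps a mixed strategy until his own payoffs suggest that he could do appreciably better, and then draws a new one at random. Foster and Young proved that two such players are eventually close to Nash equilibrium with high probability. We give a short proof of their theorem, including its explicit parameter bounds, from a single inequality for the steady-state probability of a revision. The same inequality shows that the parameters can be chosen without reference to the payoffs.

Keywords: regret testing, Nash equilibrium, payoff-based learning, stationary distribution

JEL Classification Numbers: C72, D83

## 1 Learning from payoffs

Players who do not know one another's payoffs have trouble finding a Nash equilibrium, and Hart and Mas-Colell proved that broad classes of adjustment rules must fail to find one [3, 4]. Random search offers a way around these results. Foster and Young showed that it succeeds, approximately, in every finite two-person game, even when each player sees only his own actions and receipts [1]. They called their rule regret testing.

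Later work has changed either the rule or the question. Germano and Lugosi add spontaneous revisions and treat generic games with any number of players [2]. Yongacoglu and coauthors study *satisficing paths*, along which only players who fail to optimize may move. Such paths lead to approximate equilibrium in two-person games [12] and, when optimization is exact, to equilibrium in all finite normal-form games [11]. These path theorems allow a continuum of strategies and assume error-free tests, whereas a regret tester has a finite grid and noisy data. For the original rule we know of no proof other than that of [1].

That proof bounds the stationary probability of each nonequilibrium state separately. It uses two-step transition estimates in four subcases. It also needs an auxiliary probability scale to handle players who are neither likely nor very unlikely to revise.

Here we bound just two numbers, the steady-state probabilities that player 1 and player 2 revise. The subcases and the auxiliary scale then disappear. We retain two ideas from [1]: treating games with a dominant strategy separately, and using a mixture of two strategies to make both players want to revise at once. Our tool is the familiar balance between the flows into and out of a set of states [7], which also underlies Lemma 2 of [1]. No result of [1] is assumed.

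## 2 The rule

In Foster and Young's picture, a mixed strategy is a hat filled with tickets, each bearing the name of an action. Time is divided into days of $s$ plays. Player $i$ proceeds as follows.

**Step 1.** At each play, with probability $1-\lambda_i$ he draws his action, with replacement, from a hat of $h_i$ tickets. With probability $\lambda_i$ he *experiments* with a uniformly chosen action.

**Step 2.** At the end of the day he computes his average payoff $\hat\alpha^i$ over the ordinary plays and, for each action $j$, his average payoff $\hat\alpha^i_j$ over the experiments with $j$. An empty average is given any fixed value. His *estimated regret* is $\hat r^i=\max_j\hat\alpha^i_j-\hat\alpha^i$.

**Step 3.** If $\hat r^i$ is at most his *tolerance* $\tau_i$, he keeps his hat. Otherwise he *revises*: he draws tomorrow's hat from a lottery that gives every hat, including the present one, probability at least $\gamma_i$.

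The lottery may depend on his hat and his averages, but not on the date. All draws use independent randomness, and all parameters are strictly positive.

## 3 Formal setting and main result

In the game $G$, player $i\in\{1,2\}$ has $m_i$ actions, mixed strategy set $\Delta_i$, and payoff function $u^i$ with values in $[0,1]$. We identify actions with unit vectors. His hats form the grid $P_i\subset\Delta_i$ of strategies whose coordinates are multiples of $1/h_i$. Every pure strategy is a hat, and necessarily $\gamma_i\le 1/|P_i|$. Put $m=\max_i m_i$, and let $\tau,\lambda,\gamma,h$ be the minima over $i$ of $\tau_i,\lambda_i,\gamma_i,h_i$.

A *state* is an element of $Z=P_1\times P_2$. The *behavior* in state $(x,y)$ is the pair of mixed strategies $(\tilde x,\tilde y)$ actually played once experiments are included.

Player 1's *regret* at $(x,y)\in\Delta_1\times\Delta_2$ is
$$r^1(x,y)=\max_j u^1(j,y)-u^1(x,y).$$
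It is nonnegative, affine in $x$, and convex in $y$. With $\|\cdot\|$ denoting half the $\ell_1$ norm,
$$|r^1(x,y)-r^1(x',y')|\le\|x-x'\|+2\|y-y'\|. \tag{1}$$
The same statements hold for $r^2$ with the roles exchanged. An *$\varepsilon$-equilibrium* is a pair at which both regrets are at most $\varepsilon$. Every pair is a 1-equilibrium, so we take $0<\varepsilon<1$ throughout.

**Theorem 1** (Foster and Young). *For each $G$ and $\varepsilon$, one can bound the parameters $\tau_i,\lambda_i,h_i,s$ so that, from any initial state, the behavior of two regret testers on every sufficiently late day is an $\varepsilon$-equilibrium with probability at least $1-\varepsilon$.*

**Remark 1.** Section 5 gives explicit bounds. They admit every choice of parameters allowed in [1], and they relax the requirement $\tau_i\le\varepsilon^2/48$ to $\tau_i\le\varepsilon/2$.

**Remark 2.** Sections 4 and 5 contain the whole proof of the theorem as just stated. They rely on Nash's existence theorem [9], Hoeffding's inequality [5], and the convergence of finite aperiodic Markov chains [6]. The Appendix serves only to reach the particular hat size of [1] when $m>40$, where the original rounding step needs repair.

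Here is the plan. A player with large regret nearly always revises, so it is enough to show that revisions are rare. In the steady state, revisions end in a given set exactly as often as they begin there. They seldom begin at a state where both players are satisfied, so opportunities to reach such a state must also be rare. Working backward from this fact a few times accounts for all revisions.

## 4 Entry and exit in the steady state

We first record the accuracy of a day's test.

**Lemma 1.** *Let $0<\delta\le1$ and $\lambda_1,\lambda_2\le\delta/3$, and put*
$$\eta=8m\exp\left(-\frac{s\lambda\delta^2}{36m}\right).$$
*In every state $z$, with probability at least $1-\eta$, both players have $|\hat r^i-r^i(z)|\le\delta$.*

**Proof.** Let $z=(x,y)$ and $\xi=\delta/6$. Consider one of the $m_1+m_2+2\le4m$ averages in Step 2. Its number of terms $N$ is binomial, with $s$ trials and success probability $\rho\ge\lambda/m$. Given which plays contribute, its terms are independent, lie in $[0,1]$, and have a common mean. For player 1 that mean is $u^1(j,\tilde y)$ or $u^1(x,\tilde y)$.

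By Hoeffding's inequality, the average misses this mean by more than $\xi$ with conditional probability at most $2e^{-2N\xi^2}$, a bound that is trivially true when $N=0$. Since $1-e^{-2\xi^2}\ge\xi^2$, the unconditional probability is at most
$$2\,\mathbb E\,e^{-2N\xi^2}=2\bigl(1-\rho(1-e^{-2\xi^2})\bigr)^s\le2e^{-s\rho\xi^2}.$$
Thus with probability at least $1-\eta$ no average misses. In that event $\hat r^1$ is within $\delta/3$ of $r^1(x,\tilde y)$, which by (1) is within $2\lambda_2\le2\delta/3$ of $r^1(x,y)$. The same holds for player 2. ∎

Fix such a $\delta$, and call a day *accurate* if the conclusion of Lemma 1 holds. Say that player $i$ is *satisfied* at $z$ if $r^i(z)\le\tau_i-\delta$, and *dissatisfied* if $r^i(z)>\tau_i+\delta$. On an accurate day, satisfied players do not revise and dissatisfied players do. We shall need no estimate for a player who is neither.

The states form a finite Markov chain that stays where it is with probability at least $\gamma^2$. From any initial state, the distribution on day $t$ therefore converges to some stationary distribution $\pi$. From now on, $\Pr$ refers to a single day whose opening state $z=(p,q)$ has distribution $\pi$. The next state $z^+$ then has distribution $\pi$ too. Let $R_i$ be the event that player $i$ revises, and let $R=R_1\cup R_2$.

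Suppose that $\tau_i+2\delta\le\varepsilon$ for both players. By (1), experiments add at most $\delta$ to either regret, so behavior is an $\varepsilon$-equilibrium whenever nobody is dissatisfied. The probability that somebody is dissatisfied is at most $\Pr(R)+\eta$. **The conclusion of Theorem 1 therefore follows once we show that**
$$\Pr(R)+\eta<\varepsilon. \tag{2}$$

Say that $S\subseteq Z$ is *within reach* at the end of the day if some state in $S$ agrees with $z$ in the hat of each player who does not revise.

**Lemma 2.** *Let $E\subseteq R$ be an event, determined by $z$ and the day's play, on which $S$ is within reach. Then*
$$\gamma^2\Pr(E)\le\Pr(R,\ z\in S)\le\pi(S).$$
*If $E\subseteq R_1$ and membership in $S$ depends only on player 1's hat, then $R$ may be replaced by $R_1$.*

**Proof.** Step 3 gives $\gamma^2\Pr(E)\le\Pr(R,\ z^+\in S)$. The events $\{z^+\in S\}$ and $\{z\in S\}$ have equal probability and coincide outside $R$. Hence $\Pr(R,\ z^+\in S)=\Pr(R,\ z\in S)$. Under the additional hypotheses, the same argument applies with $R_1$ in place of $R$. ∎

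Finally, the grid contains a state that is nearly an equilibrium.

**Lemma 3.** *Some state has both regrets at most $m/h$.*

**Proof.** Take a Nash equilibrium. Round each coordinate of each strategy up or down to the grid, keeping the totals equal to one. Each strategy moves by at most $m/(2h)$. Zero coordinates stay zero, so each rounded strategy is still a best reply to the opponent's unrounded one. Now apply (1). ∎

The Appendix shows that $m$ can be replaced here by $6\sqrt m+1$.

## 5 Proof of Theorem 1

As in [1], let $d$ measure how close the game comes to having a dominant strategy:
$$d=\min\Bigl\{\min_{x\in\Delta_1}\max_{y\in\Delta_2}r^1(x,y),\ \min_{y\in\Delta_2}\max_{x\in\Delta_1}r^2(x,y)\Bigr\}.$$

**Theorem 1 (with explicit bounds).** *The conclusion of Theorem 1 holds whenever, for $i=1,2$,*
$$\tau_i\le\varepsilon/2, \tag{3}$$
$$\tau_i\le d^2/48\quad\text{if }d>0, \tag{4}$$
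$$\lambda_i\le\tau/16, \tag{5}$$
$$h_i\ge\min\{5m/4,\ 8\sqrt m\}/\tau, \tag{6}$$
$$s\ge\frac{900m}{\lambda\tau^2}\ln\frac{60m}{\varepsilon\gamma^6}. \tag{7}$$

Conditions (4) and (5) are those of [1]. The other conditions there are $\tau_i\le\varepsilon^2/48$, $h_i\ge8\sqrt m/\tau$, the automatic bound $\gamma_i\le1/|P_i|$, and
$$s\ge\frac{10^3m^2}{\lambda\tau^2}\ln\frac{10^5m}{\varepsilon^2\gamma^7}.$$
These imply (3), (6) and (7).

**Proof.** Take $\delta=\tau/5$. Then $\lambda_i\le\delta/3$ and $\tau_i+2\delta\le\varepsilon$, while (7) gives $7\eta/\gamma^6<\varepsilon$. By (2), it suffices to prove that
$$\Pr(R_i)\le3\eta/\gamma^6\qquad(i=1,2). \tag{8}$$

By (6), some state $e$ has both regrets at most $4\tau/5$, so both players are satisfied at $e$. If $h\ge5m/(4\tau)$, this is Lemma 3. Otherwise $m>40$ and $h\ge8\sqrt m/\tau$, and the Appendix gives regrets at most $(6\sqrt m+1)/h\le4\tau/5$.

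**Case 1: $d>0$.** By (4), a player whose regret is at least $d^2/8$ is dissatisfied. Let $B$ be the set of states with $r^2\ge d$, and let $D$ be the set where both players are dissatisfied.

*Player 1 can move from any state into $B$.* Indeed, the convex function $r^2(\cdot,y)$ has maximum at least $d$ and attains it at a pure strategy.

*Player 2 can move from any $(x,y)\in B$ into $D$.* He has an action $k$ with $r^2(x,k)\ge d$, because $r^2(x,\cdot)$ is affine. He has an action $l$ with $r^1(x,l)\ge d$, by the convexity argument just given. Since $1/h_2\le\tau\le d/8$, some multiple $\theta$ of $1/h_2$ lies in $[d/8,d/4]$. Then $y'=\theta k+(1-\theta)l$ is a hat, and
$$r^2(x,y')\ge\theta d\ge d^2/8,\qquad r^1(x,y')\ge d-2\theta\ge d/2.$$

Apply Lemma 2 with $(E,S)$ equal in turn to $(R_1,\,B)$, $(R_2\cap\{z\in B\},\,D)$ and $(R_1\cap R_2,\,\{e\})$. Since the day is inaccurate with probability at most $\eta$, we obtain
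$$
\begin{aligned}
\gamma^2\Pr(R_1)&\le\pi(B),\\
\gamma^2(\pi(B)-\eta)&\le\pi(D),\\
\gamma^2(\pi(D)-\eta)&\le\Pr(R,\ z=e)\le\eta .
\end{aligned}
$$
Reading upward, $\pi(D)\le2\eta/\gamma^2$, then $\pi(B)\le3\eta/\gamma^4$, and then $\Pr(R_1)\le3\eta/\gamma^6$. Exchanging the players completes the proof of (8).

**Case 2: $d=0$.** One player, say player 1, has a strategy whose regret is always zero. Any action $a$ in its support has the same property. Lemma 2 with $E=R_1$ and $S=\{a\}\times P_2$ gives
$$\gamma^2\Pr(R_1)\le\Pr(R_1,\ p=a)\le\eta .$$
Next let $S$ be the set of states where player 2 is satisfied. He can always reach it by choosing a pure best reply, so
$$\gamma^2\Pr(R_2)\le\Pr(R,\ z\in S)\le\Pr(R_1)+\eta .$$
Thus $\Pr(R_1)\le\eta/\gamma^2$ and $\Pr(R_2)\le2\eta/\gamma^4$, and (8) holds again. ∎

## 6 Bounds that serve for all games

The proof is complete, and this section is an extension. Foster and Young point out that, because of (4), their theorem does not provide one choice of parameters for all games of a given size [1, Section 6]. Lemma 2 lets us drop (4), at the price of sharper tests, larger hats and longer days. To our knowledge this is new.

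The idea is to use an equilibrium of a game in which one player is confined to a set of nearly optimal replies. A different restricted game, in which the satisfied players are frozen, appears in [11].

**Theorem 2.** *Put $\delta=\tau^2/8$, $C=2/\gamma^2$ and $H=\max_i h_i$. Suppose that*
$$\tau_i\le\frac\varepsilon2,\qquad\lambda_i\le\frac\delta3,\qquad h_i\ge\frac{2m}\delta,\qquad s>\frac{36m}{\lambda\delta^2}\ln\frac{8m\,C^{4H+2}}{\varepsilon}.$$
*Then the conclusion of Theorem 1 holds for every $m_1\times m_2$ game with payoffs in $[0,1]$.*

**Proof.** Section 4 applies with this $\delta$, and $C^{4H+2}\eta<\varepsilon$. For $x\in P_1$ and $y\in P_2$, define
$$f(x)=\eta+\Pr(R_2,\ p=x),\qquad g(y)=\eta+\Pr(R_1,\ q=y).$$
Lemma 2 with $S=\{(x,y)\}$ gives
$$\gamma^2\max\{f(x),g(y)\}\le\eta+\Pr(R,\ z=(x,y)).$$
This has three consequences.

- **(a)** If player 2 is satisfied at $(x,y)$, then $f(x)\le Cg(y)$. On an accurate day in this state $R$ implies $R_1$, so the last probability is at most $g(y)$.
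- **(b)** If player 1 is satisfied or player 2 is dissatisfied at $(x,y)$, then $g(y)\le Cf(x)$. Here $R$ implies $R_2$ on an accurate day.
- **(c)** If both are satisfied at $(x,y)$, then $f(x)\le C\eta$.

We claim that
$$f(x)\le C^4f(x')\quad\text{whenever the hats $x,x'$ differ by one ticket.} \tag{9}$$

Let $b$ be a best reply to $x$. The polytope
$$K=\{y\in\Delta_2:\ r^2(x,y)\le\tau_2-2\delta\}$$
contains $b$. Apply Nash's theorem to the game in which player 2's actions are the vertices of $K$. This yields $(\bar x,\bar y)\in\Delta_1\times K$ such that $\bar x$ is a best reply to $\bar y$, and $\bar y$ is best within $K$ against $\bar x$.

Round this pair to a state $(x^\circ,y^\circ)$, moving each strategy by at most $m/(2h)\le\delta/4$. Let $k$ be a pure best reply to $x^\circ$. By (1), player 2 is satisfied at $(x,y^\circ)$ and player 1 at $(x^\circ,y^\circ)$. Player 2 is also satisfied at $(x^\circ,k)$. So (a) and (b) give
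$$f(x)\le Cg(y^\circ)\le C^2f(x^\circ)\le C^3g(k).$$
If player 2 is dissatisfied at $(x',k)$, one more use of (b) proves (9).

Otherwise (1) gives $r^2(x,k)\le\tau_2+\delta+2/h_1\le\tau_2+2\delta$. With $\theta=4\delta/\tau_2\le\tau/2$, the mixture $(1-\theta)k+\theta b$ then lies in $K$. Hence $u^2(\bar x,\bar y)\ge u^2(\bar x,k)-\theta$, and after rounding,
$$r^2(x^\circ,y^\circ)=u^2(x^\circ,k)-u^2(x^\circ,y^\circ)\le\theta+\delta\le\tau_2-\delta .$$
Both players are therefore satisfied at $(x^\circ,y^\circ)$. By (c), $f(x)\le C^2f(x^\circ)\le C^3\eta\le C^4f(x')$. This proves (9).

By Lemma 3 and (c), some hat has $f\le C\eta$. Every other hat is obtained from it by changing at most $H$ tickets, so $f\le C^{4H+1}\eta$ everywhere. Exchanging the players gives the same bound for $g$. Each player has at most $1/\gamma$ hats, so
$$\Pr(R)+\eta\le\sum_xf(x)+\sum_yg(y)\le\frac2\gamma\,C^{4H+1}\eta\le C^{4H+2}\eta<\varepsilon .$$
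This is (2). ∎

## Appendix

The hat size $8\sqrt m/\tau$ is justified in [1, (20)–(21)] by bounding the distance to the grid by $\sqrt{m_i}/h_i$ and reading this as a bound on payoff changes. The bound is valid for Euclidean distance. Payoffs, however, are controlled by $\|\cdot\|$, in which the distance to the grid can be $m_i/(4h_i)$. We show here that the stated hat size is nevertheless sufficient, using the following result.

**Spencer's theorem** [10]. *For every $n\times n$ matrix $M$ with entries in $[-1,1]$, there is $\sigma\in\{-1,1\}^n$ such that every coordinate of $M\sigma$ has absolute value at most $6\sqrt n$.*

We round one binary digit at a time, a standard device in discrepancy theory [8].

**Lemma 3′.** *Let $\kappa=6\sqrt m+1$. Some state has both regrets at most $\kappa/h$.*

**Proof.** We show that for every $(x,y)\in\Delta_1\times\Delta_2$ there is $y^\circ\in P_2$ with
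$$r^1(x,y^\circ)\le r^1(x,y)+\kappa/h_2,\qquad r^2(x,y^\circ)\le r^2(x,y). \tag{A1}$$
The lemma follows by applying this to a Nash equilibrium, and then applying it to the resulting pair with the players exchanged.

Since the regrets are continuous and $P_2$ is finite, we may assume that the coordinates of $y$ are multiples of $1/(2^nh_2)$ for some $n$.

Suppose that they are multiples of $1/(2N)$. An even number of actions have odd numerators. List these actions as $k_1,l_1,k_2,l_2,\dots$ in nonincreasing order of $u^1(x,\cdot)$. Apply Spencer's theorem to the matrix with entries $u^1(j,k_a)-u^1(j,l_a)$, padded with zeros to size $m\times m$, and put
$$v=\sum_a\sigma_a(k_a-l_a).$$
Extending payoffs linearly, we have $|u^1(j,v)|\le6\sqrt m$ for every $j$. The ordering gives
$$|u^1(x,v)|\le\sum_a\bigl(u^1(x,k_a)-u^1(x,l_a)\bigr)\le1 .$$
Replace $v$ by $-v$ if necessary, so that $u^2(x,v)\ge0$.

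Then $y+v/(2N)$ is a probability vector whose coordinates are multiples of $1/N$. Passing to it does not increase $r^2$, and increases $r^1$ by at most $\kappa/(2N)$. Repeat this step for $N=2^{n-1}h_2,\dots,2h_2,h_2$. The increases sum to at most $\kappa/h_2$, which proves (A1). ∎
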